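# Routh tables of D-stratifications: lemniscates and a gap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be an open semialgebraic region of the Riemann sphere which has the same non-empty border as its exterior. A Routh table for $\Omega$ is a list of real rational functions of the coefficients of a complex polynomial of degree $n$. For generic polynomials, its number of positive entries must equal the number of roots in $\Omega$, up to an additive constant. For a half-plane or a disc, $n$ entries suffice.

We prove that for $n\ge2$ a table with $n$ entries exists exactly when $\Omega=\{|r|<1\}$ for a rational function $r$. For every other such region a table needs at least $\lfloor 3n/2\rfloor$ entries, and a double sector attains this bound in every degree. For non-circular ellipses and for annuli the least number of entries is $2n-b(n)$, where $b(n)$ is the sum of the binary digits of $n$.

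**Contents**

1. Introduction
2. Historical review
3. Prerequisites: signatures and Hermitian forms
4. Routh tables and Schwarz pairs
5. Geometry of Schwarz reflections
6. Length of a Routh table
7. Standard stability theories

## 1. Introduction

Root clustering studies how the roots of a polynomial are distributed relative to a region $\Omega$. In the language of G. Violet [Vio], a semialgebraic $\Omega\subset\mathbb{CP}^1$ defines a *stability theory*. This is a partition of the sphere into a stable part $\Omega_s=\Omega$, a semistable part $\Omega_{ss}=\overline\Omega\setminus\Omega$ and an unstable part $\Omega_{un}$. Its symmetric product is the *$D$-stratification*, whose stratum $(k,l,m)$ consists of the polynomials with $k$ stable, $l$ semistable and $m$ unstable roots.

The topology of the strata, computed in [Vio], is the same for a disc and for an ellipse. The classical theories, however, have an algebraic property which topology does not see. The algorithms of Routh and of Schur and Cohn produce $n$ rational functions of the coefficients, and $k$ is the number of positive ones. So one list of the smallest conceivable length describes all open strata at once. We ask which stability theories share this property, and how much longer the list must be for the others.

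We consider *two-sided* theories, in which $\Omega_s$ and $\Omega_{un}$ are non-empty open sets with common border $\Omega_{ss}$. A *Routh table* in degree $n$ is a list of real rational functions of the real and imaginary parts of the coefficients, such that the number of positive entries is $k+\mathrm{const}$ for a generic monic polynomial. The degrees of the entries are not restricted. Let $\ell_n(\Omega)$ be the least length of a table, and put $\ell_n(\Omega)=\infty$ if there is none.

**Theorem 1.** *Let $\Omega$ define a two-sided stability theory. If $\Omega=\{|r|<1\}$ for a rational function $r$, then $\ell_n(\Omega)=n$ for all $n$. Otherwise $\ell_n(\Omega)\ge\lfloor 3n/2\rfloor$ for all $n$.*

Thus a table with two entries for quadratic polynomials already forces the theory to be Schur stability after a rational change of variable. We call such theories *lemniscate theories*. The full formulation is Theorem 4. It includes a geometric test and a bound on the degree of $r$.

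The length can also be found exactly for some regions outside this class.

**Theorem 2.** *For the double sector $\Omega=\{x+iy : y(x-y)>0\}$ one has $\ell_n(\Omega)=\lfloor 3n/2\rfloor$. For the interior of a non-circular ellipse, and for an annulus $\{a<|z|<1\}$ with $0<a<1$, one has*
$$\ell_n(\Omega)=2n-b(n),$$
*where $b(n)$ is the sum of the binary digits of $n$.*

These are Theorems 5 and 6. For an ellipse the lengths are $1,3,4,7,8,10,11,15,\dots$

The lower bounds rest on one observation. A rational function of the coefficients of $p$ and $\bar p$ cannot tell which root of $\bar p$ is conjugate to which root of $p$. Hence it confuses two roots on the border with two roots that are Schwarz reflections of each other. A short table therefore forces every branch of the Schwarz reflection to exchange $\Omega_s$ and $\Omega_{un}$.

We then prove that this happens only for lemniscates. Complex conjugation and its Galois conjugates act on an orbit of the reflection by involutions which move every point to a neighbour, and this forces the orbit to be finite.

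Section 2 reviews earlier work, and Section 3 collects the known facts we use. Section 4 relates tables to Schwarz reflections. Section 5 proves Theorem 1, and Section 6 proves Theorem 2. Section 7 extends the characterisation to real polynomials of degree at least four, for regions symmetric in the real axis.

## 2. Historical review

Counting roots in a half-plane or a disc by signs and signatures goes back to Hermite, Routh, Schur and Cohn; see the survey of Krein and Naimark [KN]. Kalman [Kal] gave a criterion of the same kind for regions $|u(z)|^2<|v(z)|^2$ with polynomials $u,v$. The easy half of Theorem 1 belongs to this classical circle of results.

Kalman's paper led to the question of how far rational criteria extend [JA]. Hill [Hil] and Howland [How] studied the distribution of eigenvalues by matrix equations of Lyapunov type. Gutman and Jury [GJ] obtained criteria for the stratum $(n,0,0)$ for their transformable regions, which include ellipses. Their hypothesis, like that of the guardian maps of Saydy, Tits and Abed [STA], restricts the complexified equation of the border at pairs of points of $\Omega$. This is the closest precedent for our use of Schwarz pairs. These works analyse particular constructions. We know of no earlier converse covering all rational sign counts, and of no earlier value of $\ell_n$ in all degrees that exceeds $n$.

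Sums of signs of polynomials are the algebraically constructible functions of real geometry; see [PS] and the survey [MP]. Bonnard [Bon] gave a recursive method for finding the least number of summands. Our Lemma 3 is an elementary instance of the passage to residue forms on which such recursions rest. The upper bounds in Section 6 use the reduced theory of quadratic forms [Lam] and the local-global principle of Bröcker [Brö] and Prestel [Pre].

For Schwarz reflection see [Dav]. Section 5 borrows three devices. The rearrangement of a product of involutions is the one used in Dietzmann's lemma [Rob, §14.5]. The count of vertices follows Mulder's bound for $(0,2)$-graphs [Mul]. The passage from finite orbits of a correspondence to an equation with separated variables is classical; see Fried [Fri].

## 3. Prerequisites: signatures and Hermitian forms

**Definition 1.** Let $K$ be a formally real field. A *signature function* over $K$ is a function on the orderings of $K$ of the form
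$$\varphi(\alpha)=\operatorname{sgn}_\alpha u_1+\dots+\operatorname{sgn}_\alpha u_N,\qquad u_j\in K\setminus\{0\}.$$
The least possible $N$ is denoted by $\|\varphi\|$.

Clearly $\|\varphi+\psi\|\le\|\varphi\|+\|\psi\|$, and $\|\varphi\|$ has the parity of the values of $\varphi$. A Hermitian $N\times N$ matrix over $K(i)$ can be diagonalised by congruence, so its signature is a signature function with $\|\varphi\|\le N$.

**Proposition 1.** *Let $\varphi$ be a signature function over $K$.*

1. $\|2\varphi\|=2\|\varphi\|$.
2. *Either $\|\varphi\|=|\varphi(\alpha)|$ for some ordering $\alpha$, or $\|\varphi\|$ is unchanged on passing to the henselisation of $K$ at some non-trivial valuation with formally real residue field.*

*Proof.* A quadratic form is *weakly isotropic* if a sum of several copies of it is isotropic. A non-degenerate diagonal form is a shortest form with its signature function if and only if it is not weakly isotropic [Lam, §1]. This gives the first claim.

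The Bröcker–Prestel principle ([Brö], [Pre, §8]) states that a form is weakly isotropic if it is indefinite at every ordering and weakly isotropic over every henselisation as above. Applied to a shortest form, it gives the second claim. ∎

Let $\Delta$ be the open unit disc and let $\sigma(z)=1/\bar z$. A *divisor* is a non-zero binary form up to a scalar. We write it additively, as the multiset of its roots on the projective line. Let $\varepsilon_\Delta(P)$ be the number of roots of $P$ in $\Delta$ minus the number of roots outside $\overline\Delta$.

**Proposition 2 (Schur–Cohn; see [KN]).** *To a complex binary form $P\ne0$ of degree $N$ there corresponds a Hermitian $N\times N$ matrix $H(P)$, whose entries are fixed integral sesquilinear forms in the coefficients of $P$. Its signature is $\varepsilon_\Delta(P)$. It is singular exactly when the divisors $P$ and $\sigma P$ have a common point.*

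By Tarski's principle this holds over $R(i)$ for every real closed field $R$. So a divisor $D$ over $K(i)$ defines a signature function $\varepsilon_\Delta(D)$ over $K$, and $\|\varepsilon_\Delta(D)\|\le\deg D$.

## 4. Routh tables and Schwarz pairs

From now on all theories are two-sided, and $\Gamma=\Omega_{ss}$ is the border. Little is lost by this. If $\Omega_s$ and $\Omega_{un}$ both have interior points, a change of $\Omega$ on a set of dimension at most one makes the theory two-sided and does not affect generic polynomials.

Let $V_n\cong\mathbb R^{2n}$ be the space of monic complex polynomials of degree $n$. For $p$ in the stratum $(k,l,m)$ put $\varepsilon(p)=\varepsilon_\Omega(p)=k-m$. *Generically* means outside a proper real algebraic subset.

**Definition 2.** A *Routh table* of length $N$ in degree $n$ is a list of non-zero $R_1,\dots,R_N\in\mathbb R(V_n)$ such that, for some integer $c$, generically
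$$\operatorname{sgn}R_1(p)+\dots+\operatorname{sgn}R_N(p)=\varepsilon(p)+c.$$

This agrees with the description in the Introduction. Any Hermitian matrix of rational functions with signature $\varepsilon+c$ yields a table no longer than its size. Since $\varepsilon$ takes the values $n$ and $-n$ on open sets, always $\ell_n\ge n$.

By the Tarski–Seidenberg principle, an identity of this kind holds generically if and only if it holds at all orderings of $\mathbb R(V_n)$. So if a table exists, then $\ell_n(\Omega)=\min_c\|\varepsilon+c\|$.

**Proposition 3.** *Suppose that a real polynomial $g(x,y)$ is generically positive on $\Omega_s$ and generically negative on $\Omega_{un}$. Then $\varepsilon$ is a signature function and $\ell_n(\Omega)\le n^2$.*

*Proof.* The equations $\operatorname{Re}p(x+iy)=\operatorname{Im}p(x+iy)=0$ define an algebra of dimension $n^2$ over $\mathbb R(V_n)$. By the multivariate Hermite theorem [BPR, §4.6], the signature of the form $f\mapsto\operatorname{Tr}(gf^2)$ is the sum of the signs of $g$ at the real solutions. Generically this is $\varepsilon(p)$. ∎

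So tables exist for many regions, and the real question is their length.

**Lemma 1.** *For a non-constant rational function $r$ one has $\ell_n(r^{-1}\Omega)\le\ell_n(\Omega)$. For the theory $\{|r|<1\}$ there is a Hermitian $n\times n$ matrix of polynomials on $V_n$ whose signature is $\varepsilon(p)$ for every $p$.*

*Proof.* Write $r=u/v$ with coprime $u,v$. If $p$ has roots $z_j$, put
$$r_*p=\prod_j\big(v(z_j)W_0-u(z_j)W_1\big).$$
This binary form has roots $r(z_j)$, and its coefficients are polynomials in those of $p$. Making it monic gives a rational self-map of $V_n$ with dense image, along which tables pull back. For the second claim take $H(r_*p)$. ∎

The border $\Gamma$ has no isolated points. After removing a finite set $\Sigma$, it becomes a finite union of disjoint smooth analytic arcs $\gamma\subset\mathbb C$. Each arc has $\Omega_s$ on one side and $\Omega_{un}$ on the other.

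**Definition 3.** Let $X_\gamma$ be the complex Zariski closure of $\{(z,\bar z):z\in\gamma\}$ in $\mathbb{CP}^1\times\mathbb{CP}^1$. The *Schwarz curve* of the theory is $X=\bigcup_\gamma X_\gamma$. Points $z,w$, possibly equal, form a *Schwarz pair* if $(z,\bar w)\in X$. The theory is *reflecting* if no Schwarz pair is contained in $\Omega_s$ or in $\Omega_{un}$.

Each $X_\gamma$ is an irreducible curve and is not a fibre of either projection. It is invariant under the involution
$$x=(z,\zeta)\mapsto x^*=(\bar\zeta,\bar z).$$
Hence being a Schwarz pair is a symmetric relation, and $X$ has bidegree $(d,d)$ for some $d$. By continuity, $(z,\bar z)\in X$ for every $z\in\Gamma$.

Fix an arc $\gamma$ and put $s=\lfloor n/2\rfloor$. Let $A\subset V_n$ be the set of polynomials with all roots on $\gamma$. Let $U$ be a non-empty subset of $X_\gamma\cap\mathbb C^2$, open in the euclidean topology. Let $B_U\subset V_n$ be the set of polynomials whose roots are $z_1,w_1,\dots,z_s,w_s$ with $(z_j,\bar w_j)\in U$, together with one point of $\gamma$ if $n$ is odd.

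**Lemma 2.** *The sets $A$ and $B_U$ have the same real Zariski closure $Z_\gamma\subset V_n$, and it is irreducible.*

*Proof.* A real polynomial $G$ on $V_n$ can be written in terms of the roots as
$$G(p)=\widehat G\big((z_1,\bar z_1),\dots,(z_n,\bar z_n)\big).$$
Here $\widehat G$ is a complex polynomial in pairs $(z_j,\zeta_j)$, symmetric in the $z_j$ and, separately, in the $\zeta_j$. So $G$ vanishes on $A$ if and only if $\widehat G$ vanishes on the affine part of $X_\gamma^n$. This variety is irreducible, so the ideal of $A$ is prime.

Let $p\in B_U$ and put $x_j=(z_j,\bar w_j)$. Exchanging $\bar z_j$ and $\bar w_j$ gives
$$G(p)=\widehat G(x_1,x_1^*,\dots,x_s,x_s^*),$$
with one more argument $(u,\bar u)$, $u\in\gamma$, if $n$ is odd. The set $\{(x,x^*):x\in U\}$ is Zariski dense in $X_\gamma^2$, because in suitable local coordinates at smooth points it is $\{(t,\bar t)\}$. So vanishing of $G$ on $B_U$ is equivalent to the same condition on $\widehat G$. ∎

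The weight $\lambda$ in the next two statements equals $1$ everywhere except in Section 7.

**Lemma 3.** *Let $\lambda$ be a positive integer. Let non-zero $R_1,\dots,R_N\in\mathbb R(V_n)$ satisfy $\sum\operatorname{sgn}R_j=\lambda\varepsilon+c$ generically. Then there are at most $N-\lambda n$ polynomials, none vanishing identically on $Z_\gamma$, whose signs sum to $\lambda\varepsilon+c$ generically on $Z_\gamma$.*

*Proof.* After multiplication by squares the $R_j$ are polynomials. By continuity, the identity holds at every polynomial which has no root on $\Gamma$ and at which no $R_j$ vanishes.

Let $L$ be the space of complex polynomials of degree less than $n$. For $(p,q)\in Z_\gamma\times L$ and real $t$, write
$$R_j(p+tq)=t^{\nu_j}Q_j(p,q)+O(t^{\nu_j+1}),$$
where the polynomial $Q_j$ is not identically zero on $Z_\gamma\times L$. Let $Z'$ be the set of $p\in Z_\gamma$ which have a multiple root, or have a root in $\Sigma$, or satisfy $Q_j(p,\cdot)\equiv0$ for some $j$. Since $Z_\gamma$ is irreducible, $Z'$ is a proper algebraic subset.

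Take $p\in Z_\gamma\setminus Z'$. At $t=0$ the roots of $p+tq$ have velocities $-q(z_j)/p'(z_j)$, and these form a system of linear coordinates on $L$. For a dense set of $q$, no $Q_j(p,q)$ vanishes and the roots lying on $\Gamma$ cross it transversally. For such $q$ and small $t>0$,
$$\lambda\varepsilon(p\pm tq)+c=\sum_{\nu_j\text{ even}}\operatorname{sgn}Q_j(p,q)\ \pm\sum_{\nu_j\text{ odd}}\operatorname{sgn}Q_j(p,q).\tag{1}$$

First choose $p\in A\setminus Z'$, and choose $q$ so that all velocities point into $\Omega_s$. Then $\varepsilon(p\pm tq)=\pm n$, so the second sum in (1) equals $\lambda n$. Hence at most $N-\lambda n$ of the $\nu_j$ are even.

Now let $p\in Z_\gamma\setminus Z'$ be arbitrary. A root crossing $\Gamma$ makes opposite contributions to $\varepsilon(p+tq)$ and $\varepsilon(p-tq)$. Averaging (1) over the two signs therefore gives
$$\lambda\varepsilon(p)+c=\sum_{\nu_j\text{ even}}\operatorname{sgn}Q_j(p,q).$$
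By continuity in $q$, this holds whenever $\prod_jQ_j(p,q)\ne0$. Fix $q_0$ such that $\prod_jQ_j(\cdot,q_0)$ is not identically zero on $Z_\gamma$. The $Q_j(\cdot,q_0)$ with even $\nu_j$ are the required polynomials. ∎

**Proposition 4.** *If the theory is not reflecting, then every list as in Lemma 3 has $N\ge\lambda\lfloor3n/2\rfloor$.*

*Proof.* For some $\gamma$ there is a non-empty open $U\subset X_\gamma\cap\mathbb C^2$ whose Schwarz pairs all lie in $\Omega_s$, or all lie in $\Omega_{un}$. Then $|\varepsilon|=2s$ on $B_U$, while $\varepsilon=0$ on $A$. Both sets are Zariski dense in $Z_\gamma$. So the sum of signs given by Lemma 3 takes two values which differ by $2\lambda s$. It has therefore at least $\lambda s$ terms, and $N\ge\lambda n+\lambda s$. ∎

## 5. Geometry of Schwarz reflections

We now show that reflecting theories are lemniscate theories. The combinatorial part of the argument is the following lemma.

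**Definition 4.** A *flip* of a graph is an involutive automorphism which sends every vertex to an adjacent vertex.

**Lemma 4.** *Suppose that a connected graph, not assumed finite, has valences at most $d$, and that the ends of each edge are exchanged by some flip. Then the graph has at most $2^d$ vertices.*

*Proof.* Let $x,y$ be vertices at distance $\delta$. Following a shortest path, write $y=\tau_\delta\cdots\tau_1x$ with flips $\tau_j$. Note that a product of $j$ flips moves each vertex by distance at most $j$.

A conjugate of a flip is a flip. So the identity $\tau\tau'=(\tau\tau'\tau)\tau$ lets us move any factor to the right, unchanged, without changing the number of factors. Thus for each $i$ we have $y=g\tau_ix$, where $g$ is a product of $\delta-1$ flips. Hence $\tau_ix$ is a neighbour of $x$ at distance $\delta-1$ from $y$.

For $i<j$, moving first $\tau_i$ and then $\tau_j$ gives $y=g'\tau_j\tau_ix$, where $g'$ is a product of $\delta-2$ flips. If $\tau_ix=\tau_jx$, then $y=g'x$, which is impossible. So these $\delta$ neighbours are distinct.

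It follows that $\delta\le d$, and that at most $d-\delta$ neighbours of $x$ are at distance $\delta+1$ from $y$. Let $S_\delta$ be the set of vertices at distance $\delta$ from $y$. Counting the edges between consecutive sets gives
$$(\delta+1)|S_{\delta+1}|\le(d-\delta)|S_\delta|.$$
Hence $|S_\delta|\le\binom d\delta$, and summation finishes the proof. ∎

**Theorem 3 (Rigidity of reflecting theories).** *Suppose that a two-sided theory is reflecting and that its Schwarz curve has bidegree $(d,d)$. Then $\Omega_s=\{|r|<1\}$ for a rational function $r$ of degree at most $2^{d-1}$.*

*Proof.* **Step 1: the border is closed under reflection.** Let $z\in\Gamma$ and $w$ form a Schwarz pair, and suppose that $w\in\Omega_s$. The first projection $X\to\mathbb{CP}^1$ is open, since no component of $X$ is a fibre. So every $z'$ near $z$ forms a Schwarz pair with some $w'$ near $w$. Taking $z'\in\Omega_s$ gives a contradiction. The case $w\in\Omega_{un}$ is the same.

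Thus a Schwarz pair either lies in $\Gamma$, or has one point in $\Omega_s$ and one in $\Omega_{un}$.

**Step 2: generic orbits are finite.** Let $F\subset\mathbb C$ be a countable algebraically closed field, stable under conjugation, over which all $X_\gamma$ are defined. Put $T=\mathbb C\setminus F$. If one coordinate of a point of $X$ lies in $T$, so does the other.

Form a bipartite graph on a left and a right copy of $T$. Join a left vertex $z$ to a right vertex $\zeta$ when $(z,\zeta)\in X$. All valences lie between $1$ and $d$.

The group $\operatorname{Aut}(\mathbb C/F)$ acts on this graph. Any two $F$-embeddings of a finitely generated extension of $F$ into $\mathbb C$ differ by an element of this group. So the group is transitive on $T$, and also on the edges lying on a given $X_\gamma$.

There is a further involutive automorphism $\kappa$ of the graph, which exchanges the left vertex $z$ with the right vertex $\bar z$. Take $z\in\gamma\cap T$ and consider the connected component of the edge $(z,\bar z)$. By Step 1, its left vertices lie in $\Gamma$ and its right vertices are conjugates of points of $\Gamma$. Since $(u,\bar u)\in X$ for all $u\in\Gamma$, the map $\kappa$ is a flip of this component. It exchanges the ends of $(z,\bar z)$.

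Any edge is carried to an edge $(z,\bar z)$ of this kind by some $g\in\operatorname{Aut}(\mathbb C/F)$. Then $g^{-1}\kappa g$ is a flip of its component and exchanges its ends. By Lemma 4, every component has at most $2^d$ vertices. A flip exchanges the two sides, so there are $e\le2^{d-1}$ vertices on each side. By transitivity, $e$ is the same for all components.

**Step 3: construction of $r$.** Take a component $C$ with left vertices $t=t_1,\dots,t_e$. Let $M$ be the field generated over $F$ by their elementary symmetric functions. An element of $\operatorname{Aut}(\mathbb C/F)$ which preserves $C$ fixes $M$ pointwise. In particular $M\subset F(t)$, and $M\subset F(\zeta)$ for each right vertex $\zeta$ of $C$. Also $[F(t):M]\le e$.

By Lüroth's theorem $M=F(r(t))$, where $r$ is a rational function over $F$ with $1\le\deg r\le e$. An automorphism sending $t$ to $t_j$ preserves $C$, so $r(t_j)=r(t)$. Hence $\deg r=e$, and the left side of $C$ is a fibre of $r$. By transitivity, the left side of every component is a fibre of $r$.

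Fix a right vertex $\zeta$ of $C$ and write $r(t)=h(\zeta)$, with $h$ rational over $F$. By transitivity again, $r(z')=h(\zeta')$ whenever a left vertex $z'$ and a right vertex $\zeta'$ lie in one component. In particular this identity holds on all of $X$. It also shows that $h$ is constant on the right side of each component and takes different values on different components.

Put $r_1(w)=\overline{h(\bar w)}$. Since $\kappa$ carries left sides of components to right sides of components, $r_1$ and $r$ have the same fibres in $T$. So $r_1$ is a Möbius transform of $r$. For $z\in\Gamma$ we get
$$r(z)=h(\bar z)=\overline{r_1(z)}=\mu(r(z)),$$
where $\mu$ is an anti-Möbius map. It has infinitely many fixed points, so its fixed set is a circle. After composing $r$ with a Möbius map, we may assume that $|r|=1$ on $\Gamma$.

**Step 4: identification of the sides.** By Step 1, the left side of a component lies in only one of $\Omega_s$, $\Gamma$, $\Omega_{un}$. So the same holds for all but countably many fibres of $r$. Hence the non-empty open sets $r(\Omega_s)$ and $r(\Omega_{un})$ are disjoint. They cover the complement of the unit circle, so they are its two components. Replacing $r$ by $1/r$ if necessary, we obtain $\Omega_s=\{|r|<1\}$. ∎

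Recall that a set is *basic open* if it is defined by finitely many simultaneous strict polynomial inequalities.

**Theorem 4 (Characterisation of lemniscate theories).** *For a two-sided stability theory the following are equivalent.*

1. *$\Omega_s=\{|r|<1\}$ for a rational function $r$.*
2. *$\ell_n(\Omega)=n$ for every $n$.*
3. *$\ell_n(\Omega)<\lfloor3n/2\rfloor$ for some $n$.*
4. *The strata $(2,0,0)$ and $(0,0,2)$ of $V_2$ are both basic open.*
5. *The theory is reflecting.*

*Proof.* Lemma 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ follows by taking $n=2$. Proposition 4 gives $3\Rightarrow5$, and Theorem 3 gives $5\Rightarrow1$. Sylvester's criterion, applied to the matrix of Lemma 1 and to its negative, gives $1\Rightarrow4$.

It remains to prove $4\Rightarrow5$. Suppose that a Schwarz pair lies in $\Omega_s$; the other case is symmetric. For $n=2$, some set $B_U$ is then contained in $(2,0,0)$. Let $G$ be the product of the polynomials whose positivity defines this stratum. It vanishes on the boundary of the stratum, and hence on $A$. By Lemma 2 it vanishes on $B_U$. But $G>0$ there, a contradiction. ∎

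**Example 1.** The border of $\{\operatorname{Im}(z^2+z^{-2})>0\}$ is the union of the real line, the imaginary line and the unit circle. Here $d=3$, and each component of the graph is a cube with left side $\{\pm z,\pm1/z\}$. A rational function of modulus one on $\Gamma$ satisfies $r(z)=\sigma(r(w))$ on Schwarz pairs, so it is constant on these quadruples. Hence the bound $2^{d-1}$ is attained for $d=3$.

## 6. Length of a Routh table

We first show that the gap in Theorem 1 cannot be widened.

**Theorem 5 (Double sector).** *For $\Omega=\{x+iy:y(x-y)>0\}$ and every $n$, one has $\ell_n(\Omega)=\lfloor3n/2\rfloor$.*

*Proof.* The points $i$ and $-i$ form a Schwarz pair in $\Omega_{un}$. So the lower bound follows from Proposition 4.

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the functions $k-m$ of the lemniscate theories
$$\{\operatorname{Re}z^2>0\},\qquad\{\operatorname{Im}z^2>0\},\qquad\{\operatorname{Im}z^4>0\}.$$
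By Lemma 1, $\|\varepsilon_j\|\le n$. The region $\Omega$ is the intersection of the first two, and $\operatorname{Im}z^4=2\operatorname{Re}z^2\operatorname{Im}z^2$. So a generic root contributes $3$ to $\varepsilon_1+\varepsilon_2+\varepsilon_3$ if it lies in $\Omega$, and $-1$ otherwise. Therefore
$$2\varepsilon+n=\varepsilon_1+\varepsilon_2+\varepsilon_3.$$

By Proposition 3, $\varepsilon$ is a signature function. With $s=\lfloor n/2\rfloor$, Proposition 1 gives
$$2\|\varepsilon+s\|=\|\varepsilon_1+\varepsilon_2+\varepsilon_3-(n-2s)\|\le 3n+(n-2s).$$
Hence $\|\varepsilon+s\|\le 2n-s\le n+s+1$. The values of $\varepsilon+s$ have the parity of $n+s$, so $\|\varepsilon+s\|\le n+s$. ∎

For ellipses we need to shorten the Schur–Cohn form of a divisor with an extra symmetry. Call an involution *admissible* if it is $\rho(z)=a/z$ or $\rho(z)=a/\bar z$, with real $0<a<1$. In both cases $\rho\sigma\rho(z)=a^2/\bar z$ is again admissible. These maps act on divisors over $K(i)$ for any formally real $K\supset\mathbb R$, with conjugation understood as the automorphism of $K(i)$ over $K$. The action preserves sums, degrees and irreducibility.

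**Proposition 5.** *Let $K$ be a formally real field of finite transcendence degree over $\mathbb R$. Let $D$ be a divisor of degree $N$ over $K(i)$, invariant under an admissible involution $\rho$. Then*
$$\|\varepsilon_\Delta(D)-b(N)\|\le N-b(N).\tag{2}$$

*Proof.* We begin with three observations.

(a) If (2) holds for two divisors, it holds for their sum. This follows from the triangle inequality and $b(N_1+N_2)\le b(N_1)+b(N_2)$.

(b) The inequality (2) holds over every real closed field. There $D$ is a sum of fixed points of $\rho$ and of pairs $x+\rho x$. A fixed point lies in $\Delta$, so it has $\varepsilon_\Delta=1$. At least one point of a pair lies in $\Delta$, so the pair has $\varepsilon_\Delta\in\{0,1,2\}$. In both cases (2) holds, and (a) applies.

(c) No irreducible divisor is invariant under both $\sigma$ and an admissible $\rho$. Such a divisor would be invariant under $(\sigma\rho)^2\colon z\mapsto z/a^2$. It would therefore be the point $0$ or the point $\infty$, and $\sigma$ exchanges these.

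We argue by induction on the transcendence degree, for all $\rho$ and $N$ at once. Observation (b) settles $K=\mathbb R$. It also bounds the values of $\varepsilon_\Delta(D)-b(N)$ at every ordering. So by Proposition 1 it suffices to prove (2) when $K$ is henselian for a non-trivial valuation with formally real residue field $K_0$. The valuation is trivial on $\mathbb R$, so $K_0$ has smaller transcendence degree. The field $K(i)$ is henselian with residue field $K_0(i)$.

For a divisor $E$, scale its form to have integral coefficients, one of them a unit. Let $E_0$ be its reduction. This is a divisor of the same degree, and reduction commutes with sums, $\sigma$ and $\rho$. If $E$ is irreducible, Hensel's lemma shows that $E_0$ is a multiple of an irreducible divisor. So either $\sigma E_0=E_0$, or $E_0$ and $\sigma E_0$ have no common point. In the second case call $E$ *tame*.

For tame $E$ the reduction $H(E_0)$ of $H(E)$ is non-singular. Every ordering of the henselian field $K$ induces an ordering of $K_0$, and $\varepsilon_\Delta(E)$ is then the pull-back of $\varepsilon_\Delta(E_0)$. Pulling back does not increase $\|\cdot\|$, because diagonal entries can be lifted to units.

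The divisor $D$ is a sum of irreducible $\rho$-invariant divisors and of divisors $E+\rho E$ with $E$ irreducible. By (a) we may treat these separately.

*Case 1: $D$ is irreducible.* Then $D_0$ is $\rho$-invariant, so $D$ is tame by (c). Apply the induction hypothesis to $D_0$.

*Case 2: $D=E+\rho E$ with both summands tame.* Apply the induction hypothesis to $E_0+\rho E_0$.

*Case 3: $D=E+\rho E$ and one summand, say $E$, is not tame.* Then $E_0$ is $\sigma$-invariant. So $\rho E_0$ is invariant under the admissible involution $\rho\sigma\rho$, and $\rho E$ is tame by (c). Put $e=\deg E$. The induction hypothesis for $\rho E_0$ gives
$$\|\varepsilon_\Delta(\rho E)-b(e)\|\le e-b(e).$$
Also $\|\varepsilon_\Delta(E)\|\le e$. Since $N=2e$ and $b(2e)=b(e)$, adding the two inequalities gives (2). ∎

**Theorem 6 (Ellipses and annuli).** *Let $\Omega$ be the interior of a non-circular ellipse, or an annulus $\mathcal A_a=\{a<|z|<1\}$ with $0<a<1$. Then $\ell_n(\Omega)=2n-b(n)$ for every $n$.*

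*Proof.* The map $J(t)=t+a/t$ sends the unit circle to an ellipse with semi-axes $1\pm a$. Let $\mathcal E_a$ be its interior. Every non-circular ellipse is similar to one of these, and $J^{-1}(\mathcal E_a)=\mathcal A_a$. By Lemma 1, $\ell_n$ is invariant under similarities and $\ell_n(\mathcal A_a)\le\ell_n(\mathcal E_a)$. So it suffices to bound $\ell_n(\mathcal E_a)$ from above and $\ell_n(\mathcal A_a)$ from below.

*Upper bound.* Let $p$ be the generic monic polynomial over $K(i)$, where $K=\mathbb R(V_n)$. The divisor $D$ of $t^np(J(t))$ has degree $2n$ and is invariant under $t\mapsto a/t$. A stable root of $p$ gives two points of $D$ in $\Delta$. An unstable root gives one point in $\Delta$ and one outside $\overline\Delta$. So $\varepsilon_\Delta(D)=2k=\varepsilon_{\mathcal E_a}+n$. Proposition 5 gives
$$\ell_n(\mathcal E_a)\le 2n-b(2n)=2n-b(n).$$

*Lower bound.* Take a table of length $N$ for $\mathcal A_a$, and let $\gamma$ be an arc of the unit circle. By Lemma 3, $\varepsilon_{\mathcal A_a}+c$ is generically on $Z_\gamma$ a sum of at most $N-n$ signs.

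Put $s=\lfloor n/2\rfloor$. For $f\in V_s$ with non-zero roots $z_j$, let $f^\sigma$ be the monic polynomial with roots $1/\bar z_j$. It depends rationally on the real coordinates of $f$. By Lemma 2, the polynomials
$$p=f\cdot f^\sigma\cdot(z-u)^{n-2s},\qquad u\in\gamma,$$
are Zariski dense in $Z_\gamma$. So for a suitable fixed $u$ the sum of signs can be pulled back to $V_s$, and remains valid there generically.

A generic pair $z_j,1/\bar z_j$ contributes $0$ to $\varepsilon_{\mathcal A_a}(p)$ if $a<|z_j|<1/a$, and $-2$ otherwise. Thus generically
$$\varepsilon_{\mathcal A_a}(p)=\varepsilon_{\Omega'}(f)-s,\qquad\Omega'=\{a<|z|<1/a\}.$$
We have obtained a table in degree $s$ for $\Omega'$, which is similar to $\mathcal A_{a^2}$. With the convention $\ell_0=0$, it follows that
$$\ell_n(\mathcal A_a)\ge n+\ell_{\lfloor n/2\rfloor}(\mathcal A_{a^2})\ge\dots\ge\sum_{j\ge0}\Big\lfloor\frac n{2^j}\Big\rfloor=2n-b(n).\qquad∎$$

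## 7. Standard stability theories

In control problems the coefficients are usually real and the region is symmetric in the real axis. One might hope that this leaves room for new short tables. From degree four on it does not. A *real Routh table* is defined as in Definition 2, with $V_n$ replaced by the space of real monic polynomials of degree $n$.

**Theorem 7 (Real coefficients).** *Let a two-sided theory be invariant under complex conjugation, and let $n\ge4$. If it is a lemniscate theory, it has a real Routh table of length at most $n$ in degree $n$. Otherwise every real Routh table in degree $n$ has length at least*
$$2\lfloor n/2\rfloor+2\lfloor n/4\rfloor>n.$$

*Proof.* For a lemniscate theory, restrict the matrix of Lemma 1 to real polynomials and diagonalise it.

Otherwise the theory is not reflecting, by Theorem 3. Take a real table of length $N$ and put $s=\lfloor n/2\rfloor$. For $f\in V_s$ let $\bar f$ have the conjugate coefficients. The products $f\bar f\,(z-x)^{n-2s}$ with $x\in\mathbb R$ contain an open set of real polynomials. So for a suitable fixed $x$ the table pulls back to $N$ non-zero rational functions on $V_s$. By the symmetry of $\Omega$, their signs generically sum to $2\varepsilon(f)+\mathrm{const}$. Proposition 4 with $\lambda=2$ gives
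$$N\ge2\lfloor3s/2\rfloor=2\lfloor n/2\rfloor+2\lfloor n/4\rfloor.\qquad∎$$

Hurwitz stability, Schur stability and hyperbolicity are Möbius equivalent. Theorem 4 explains their special position: among two-sided theories, they and their rational pull-backs are the only ones whose open $D$-strata are counted by $n$ signs in some degree $n\ge2$.

Symmetry conditions do not remove the pull-back. The lemniscate theory $\{\operatorname{Re}(z+1/z)<1\}$ is invariant under inversion and conjugation. Its border is the irreducible cubic $(1-x)y^2=x^3-x^2+x$, which passes through $0$ and $\infty$. This example meets the hypotheses of the classification of standard theories in [Vio, Section 7] but is not on the list given there. That classification therefore needs a further assumption; we have not used it.

We have shown that for a two-sided theory the lower limit of $\ell_n/n$ is either $1$ or at least $3/2$, and that the limits $3/2$ and $2$ occur.

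**Question 1.** Which other numbers occur as $\lim_{n\to\infty}\ell_n(\Omega)/n$?
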